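\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Proof of the Superlinear Convergence Theorem for Kurdyka-{\L}ojasiewicz Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Qian and Pan (arXiv:2210.12449) on descent sequences of order $p>0$ for a Kurdyka-{\L}ojasiewicz (KL) function. Such a sequence has finite length, and under a KL exponent $\theta$ it converges Q-superlinearly with order $\frac{p}{\theta(p+1)}$, linearly or polynomially, according as $\theta$ is below, equal to or above $\frac{p}{p+1}$. We obtain convergence from the monotonicity of one scalar sequence, with no trapping induction and no compactness argument, and we derive the three rates from one tail estimate. The original statement also asserts that the constant in the superlinear estimate can be taken arbitrarily small. We show that this assertion is false, and our proof yields the best possible constant in its place.
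\end{abstract}

\medskip
\noindent
{\bf AMS:} 90C26; 49J52; 65K05

\section{Introduction}\label{sec1}

Let $\mathbb{X}$ be a Euclidean space with norm $\|\cdot\|$, and let $\Phi\!:\mathbb{X}\to(-\infty,\infty]$ be proper and lower semicontinuous (lsc). As a model of algorithms that minimize $\Phi$, Qian and Pan \cite{QP} considered sequences $\{x^k\}_{k\in\mathbb{N}}\subset{\rm dom}\,\Phi$ with the following properties, in which $a>0$, $b\ge0$ and $p>0$ are fixed:
\begin{description}
\item[H1.] $\Phi(x^{k+1})+a\|x^{k+1}-x^k\|^{p+1}\le\Phi(x^k)$ for every $k$;
\item[H2.] for every $k$, some $w^{k+1}\in\partial\Phi(x^{k+1})$ satisfies $\|w^{k+1}\|\le b\|x^{k+1}-x^k\|^p$;
\item[H3.] some subsequence $\{x^{k_j}\}_{j\in\mathbb{N}}$ tends to a point $\overline{x}$ with $\limsup_{j\to\infty}\Phi(x^{k_j})\le\Phi(\overline{x})$.
\end{description}
The case $p=1$ is the framework of Attouch et al. \cite{ABS}, and the case $p=2$ covers cubic regularization. The main result of \cite{QP} consists of its Theorems 3.1 and 3.2. The first says that such a sequence has finite length when $\Phi$ is a KL function, and the second gives its rate of convergence in terms of the KL exponent $\theta$.

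\subsection{Main Motivations}\label{sec1.1}

The proof in \cite{QP} has four stages. Following \cite{ABS}, it uses Young's inequality to bound each step by half of the preceding step plus a telescoping term. It then keeps the iterates in the KL neighborhood by a simultaneous induction on their position and on the length traveled. The resulting tail bound contains the preceding step and gives at best a linear rate, so the superlinear rate is obtained separately, by unrolling a recursion and summing a doubly exponential series. Finally, the polynomial rate is completed by an argument quoted from Attouch and Bolte \cite{AB}.

Later work keeps the estimate between consecutive steps. The most concise treatment that we know is that of Lewis and Tian \cite[Sections 3, 5 and 6]{LT} for $p=1$. They absorb the preceding step into a potential, localize by making the KL inequality uniform over the compact set of cluster points, and prove the polynomial rate by induction. Their superlinear estimate bounds the error through the objective gap, so it is an R-rate. Bento et al. \cite[Theorem 3]{BMMN} also pass through the objective gap for $p=1$. Li et al. \cite[Theorems 4.3, 5.1 and 5.2]{LMZ} obtained convergence and superlinear rates in a broader framework, where localization is done by a first-exit argument, and Liu et al. \cite{LMS} carried that framework over to nonmonotone methods. Our first aim is a proof for all $p>0$, including the Q-rate, that needs neither the estimate between consecutive steps nor any of these localization arguments.

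Our second aim concerns the statement. For $\theta<\frac{p}{p+1}$, \cite[Theorem 3.2 (i)]{QP} asserts that for \emph{every} $\varepsilon\in(0,1)$ and all large $k$,
\begin{equation}\label{printed}
\|x^{k+1}-\overline{x}\|\le\varepsilon\|x^k-\overline{x}\|^{\frac{p}{\theta(p+1)}}.
\end{equation}
This says more than convergence with Q-order $\frac{p}{\theta(p+1)}$, which is the result announced in the abstract of \cite{QP}. It fails already for $\Phi(u,v)=u^2$, so the correct constant has to be identified.

\subsection{Our Contributions}\label{sec1.2}

We prove both theorems under the original hypotheses, with the one change that the failure of \eqref{printed} makes necessary.
\begin{itemize}
\item Every step that ends near $\overline{x}$ is bounded by the decrease of a function $\psi$ of the objective gap alone. It follows that the truncated distance to $\overline{x}$, minus $\psi$ of the gap, is nondecreasing wherever the iterates lie. This gives convergence and finite length (Theorem \ref{global}).

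\item The resulting tail bound does not contain the preceding step. It leads to one inequality, \eqref{master}, from which each of the three rates follows in a few lines (Theorem \ref{rates}).

\item The superlinear estimate comes with an explicit constant. Section \ref{sec4} shows that this constant is attained for all values of the parameters, so that neither it nor the order can be improved.
\end{itemize}

Two ingredients are borrowed, and both are proved here in full. The step bound, together with its proof by asking whether a step halves the gap, adapts an argument of Merlet and Pierre \cite{MP} for the backward Euler scheme. They treat $p=1$ and a power desingularizing function, and we allow any $p>0$ and any concave one. The last step for the polynomial rate is the classical device for slowly convergent iterations, such as the iterated sine (see \cite{PS}). We also note that for $p=1$ a bound like \eqref{tail}, with the preceding gap in place of the current one, is due to Frankel et al. \cite[Theorem 3]{FGP}. We have not seen the monotonicity argument or the results of Section \ref{sec4} elsewhere.

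\section{Preliminaries}\label{sec2}

The symbol $\partial\Phi$ stands for the limiting subdifferential \cite[Definition 8.3]{RW}. The convergence analysis uses only its closedness \cite[Proposition 8.7]{RW}: if $y^j\to y\in{\rm dom}\,\Phi$, $\Phi(y^j)\to\Phi(y)$ and $\partial\Phi(y^j)\ni v^j\to v$, then $v\in\partial\Phi(y)$.

\begin{definition}\label{KLdef}
(see \cite{ABS}) The function $\Phi$ has the KL property at $\overline{x}\in{\rm dom}\,\partial\Phi$ if there are $\delta>0$, $\eta\in(0,\infty]$ and a continuous concave $\varphi\!:[0,\eta)\to\mathbb{R}_+$, with $\varphi(0)=0$ and with a positive continuous derivative on $(0,\eta)$, such that
\begin{equation}\label{KL}
\varphi'(\Phi(x)-\Phi(\overline{x}))\,{\rm dist}(0,\partial\Phi(x))\ge1
\end{equation}
whenever $\|x-\overline{x}\|<\delta$ and $0<\Phi(x)-\Phi(\overline{x})<\eta$. The property has exponent $\theta\in[0,1)$ if one can take $\varphi(t)=ct^{1-\theta}$ with $c>0$. A KL function (of exponent $\theta$) is one that has the property (with exponent $\theta$) throughout ${\rm dom}\,\partial\Phi$.
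\end{definition}

\section{Convergence Analysis}\label{sec3}

In this section $\{x^k\}_{k\in\mathbb{N}}$ satisfies H1-H3 and $\overline{x}$ is the point in H3. We denote the gap, the step and the error by
\[
r_k:=\Phi(x^k)-\Phi(\overline{x}),\qquad d_k:=\|x^{k+1}-x^k\|,\qquad e_k:=\|x^k-\overline{x}\|,
\]
and we put $\Delta_k:=\sum_{j\ge k}d_j$ and $\alpha:=\frac{1}{p+1}$.

\begin{lemma}\label{basic}
We have $r_k\downarrow0$, $d_k\le(r_k/a)^{\alpha}$ for all $k$, and $0\in\partial\Phi(\overline{x})$.
\end{lemma}
\begin{proof}
Lower semicontinuity and H3 give $\Phi(x^{k_j})\to\Phi(\overline{x})$. As $\Phi(x^k)$ is nonincreasing, $\Phi(\overline{x})$ is finite and $r_k\downarrow0$. By H1, $ad_k^{p+1}\le r_k-r_{k+1}\le r_k$. Hence $w^k\to0$ by H2, and closedness gives $0\in\partial\Phi(\overline{x})$.
\end{proof}

\subsection{Global Convergence}\label{sec3.1}

By Lemma \ref{basic}, a KL function $\Phi$ has the KL property at $\overline{x}$. With $\delta,\eta,\varphi$ as in Definition \ref{KLdef}, define
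\[
\psi(t):=At^{\alpha}+\frac{2b}{a}\,\varphi(t/2)\quad{\rm for}\ t\in[0,\eta),\qquad{\rm where}\ A:=\frac{a^{-\alpha}}{1-2^{-\alpha}}.
\]
Both terms of $\psi$ are continuous, nondecreasing and zero at $t=0$.

\begin{theorem}\label{global}
If $\Phi$ is a KL function, then $x^k\to\overline{x}$, and for all large $k$,
\begin{equation}\label{tail}
e_k\le\Delta_k\le\psi(r_k).
\end{equation}
In particular, $\sum_{k=0}^{\infty}\|x^{k+1}-x^k\|<\infty$.
\end{theorem}
\begin{proof}
We consider only indices $k$ so large that $r_k<\eta$, and first show that
\begin{equation}\label{step}
d_k\le\psi(r_k)-\psi(r_{k+1})\quad{\rm whenever}\ e_{k+1}<\delta.
\end{equation}
If $r_{k+1}\le r_k/2$, then $d_k\le(r_k/a)^{\alpha}\le A(r_k^{\alpha}-r_{k+1}^{\alpha})$. If $r_{k+1}>r_k/2$, then \eqref{KL} applies at $x^{k+1}$, and with H2 it gives $1\le bd_k^p\varphi'(r_{k+1})\le bd_k^p\varphi'(r_k/2)$. Multiplying by $d_k$ and using H1 and concavity, we get
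\[
d_k\le\frac{b}{a}\,\varphi'(r_k/2)(r_k-r_{k+1})\le\frac{2b}{a}\big[\varphi(r_k/2)-\varphi(r_{k+1}/2)\big].
\]
In either case \eqref{step} holds.

Now the sequence
\[
h_k:=\min\{e_k,\delta\}-\psi(r_k)
\]
is nondecreasing. Indeed, if $e_{k+1}\ge\delta$, then $h_k\le\delta-\psi(r_{k+1})=h_{k+1}$. If $e_{k+1}<\delta$, then $h_k\le e_{k+1}+d_k-\psi(r_k)\le h_{k+1}$ by \eqref{step}. Since $h_{k_j}\to0$, monotonicity forces $h_k\to0$, and so $e_k\to0$. Thus \eqref{step} holds for all large $k$, and summing it gives $\Delta_k\le\psi(r_k)$. The bound $e_k\le\Delta_k$ is the triangle inequality.
\end{proof}

\subsection{Local Convergence Rates}\label{sec3.2}

When $\varphi(t)=ct^{1-\theta}$ at $\overline{x}$ with $\theta\in(0,1)$, we write
\begin{equation}\label{constants}
\beta:=\frac{p}{\theta(p+1)},\qquad\kappa:=[bc(1-\theta)]^{1/\theta},\qquad M:=(\kappa/a)^{\frac{1}{p+1}}.
\end{equation}

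\begin{theorem}\label{rates}
If $\Phi$ is a KL function of exponent $\theta\in(0,1)$, then $x^k\to\overline{x}$ at the following rates.
\begin{description}
\item[(i)] If $\theta<\frac{p}{p+1}$, the convergence is Q-superlinear of order $\beta$: for every $\varepsilon>0$ and all large $k$,
\[
\|x^{k+1}-\overline{x}\|\le(M+\varepsilon)\|x^k-\overline{x}\|^{\beta}.
\]
\item[(ii)] If $\theta\ge\frac{p}{p+1}$, there are $\gamma>0$ and $\varrho\in(0,1)$ such that for all large $k$,
\[
\|x^k-\overline{x}\|\le\sum_{j=k}^{\infty}\|x^{j+1}-x^j\|\le
\begin{cases}
\gamma\varrho^k&{\rm if}\ \theta=\frac{p}{p+1},\\[2pt]
\gamma k^{\frac{1-\theta}{1-(1+1/p)\theta}}&{\rm if}\ \theta>\frac{p}{p+1}.
\end{cases}
\]
\end{description}
\end{theorem}
\begin{proof}
By Theorem \ref{global}, $x^k\to\overline{x}$. Throughout, $k$ is large. Inequality \eqref{KL} at $x^{k+1}$ and H2 give
\begin{equation}\label{gap}
r_{k+1}\le\kappa d_k^{p/\theta},
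\end{equation}
which also holds when $r_{k+1}=0$. Since $\psi(t)=O(t^{\min\{\alpha,1-\theta\}})$ as $t\downarrow0$, inequalities \eqref{tail} and \eqref{gap} provide a constant $C>0$ such that
\begin{equation}\label{master}
\Delta_{k+1}\le Cd_k^{\sigma},\qquad{\rm where}\ \sigma:=\frac{p}{\theta}\min\{\alpha,1-\theta\}.
\end{equation}
If $d_k=0$ for a large $k$, the sequence is eventually constant by \eqref{master} and there is nothing to prove. So assume that $d_k>0$ for all large $k$.

\medskip
\noindent
{\bf Case 1: $\theta<\frac{p}{p+1}$.} Here $\sigma=\beta>1$, so $|e_k-d_k|\le e_{k+1}\le\Delta_{k+1}=o(d_k)$, that is,
\begin{equation}\label{equiv}
e_k/d_k\to1.
\end{equation}
By Lemma \ref{basic} and \eqref{gap}, $d_{k+1}\le(r_{k+1}/a)^{\alpha}\le Md_k^{\beta}$. Therefore $\limsup_{k\to\infty}e_{k+1}/e_k^{\beta}\le M$.

\medskip
\noindent
{\bf Case 2: $\theta\ge\frac{p}{p+1}$.} Here $\nu:=\frac{1}{\sigma}-1=\frac{(1+1/p)\theta-1}{1-\theta}\ge0$. With $\lambda:=C^{-1/\sigma}$, inequality \eqref{master} gives
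\[
\Delta_k=\Delta_{k+1}+d_k\ge\Delta_{k+1}(1+\lambda\Delta_{k+1}^{\nu}).
\]
If $\theta=\frac{p}{p+1}$, then $\nu=0$, and this is the linear rate with $\varrho=1/(1+\lambda)$. Otherwise $\nu>0$ and $t_k:=\Delta_{k+1}^{\nu}\to0$. Raising the last inequality to the power $-\nu$ yields
\[
\Delta_{k+1}^{-\nu}-\Delta_k^{-\nu}\ge\frac{1-(1+\lambda t_k)^{-\nu}}{t_k}\longrightarrow\lambda\nu.
\]
Hence $\Delta_k^{-\nu}\ge\lambda\nu k/2$ for all large $k$, which is the stated bound $\Delta_k\le\gamma k^{-1/\nu}$.
\end{proof}

\begin{remark}\label{remark}
{\bf(a)} The localization is short because $\psi(r_k)$ is nonincreasing even while the iterates are outside the KL neighborhood. For a potential that contains the preceding step, as in \cite{LT}, the decrease is itself derived from \eqref{KL}, and so it is available only inside that neighborhood.

\noindent
{\bf(b)} By part (i), inequality \eqref{printed} holds for every $\varepsilon>0$ once its exponent is replaced by any number smaller than $\beta$. It holds with the exponent $\beta$ itself if, in addition, $\Phi(x)-\Phi(\overline{x})\ge\mu\|x-\overline{x}\|^s$ near $\overline{x}$ for some $\mu>0$ and $s\in(0,p+1)$. In that case \eqref{gap} and \eqref{equiv} give $e_{k+1}=O(e_k^{p/(\theta s)})=o(e_k^{\beta})$.

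\noindent
{\bf(c)} Lemma \ref{basic} and \eqref{gap} give $r_{k+1}\le\kappa a^{-\beta}r_k^{\beta}$ for large $k$. So for $\theta<\frac{p}{p+1}$ the objective values also converge with Q-order $\beta$, as observed in \cite[Remark 3.1]{QP}.
\end{remark}

\section{Sharpness of the Superlinear Rate}\label{sec4}

This section is not needed for the proofs above. It shows that Theorem \ref{rates} (i) cannot be strengthened to \eqref{printed}, because H1-H3 allow the iterates to drift along a set of minimizers. We begin with an explicit instance.

\begin{example}\label{example}
Let $\Phi(u,v)=u^2$ on $\mathbb{R}^2$, a KL function of exponent $1/2$, and let $p=2$, so that $\beta=4/3$. Put $t_0=1/8$, $t_{k+1}=t_k^{4/3}$ and $x^k=(t_k^{3/2},t_k)$. Then $t_{k+1}\le t_k/2$, so $x^k\to0$ and $t_k/2\le d_k\le2t_k$. Conditions H1-H3 hold, because
\[
\Phi(x^k)-\Phi(x^{k+1})\ge\tfrac{7}{8}t_k^3\ge\tfrac{7}{64}d_k^3
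\quad{\rm and}\quad
\|\nabla\Phi(x^{k+1})\|=2t_k^2\le8d_k^2.
\]
However, $\|x^k\|=t_k\sqrt{1+t_k}$, so $\|x^{k+1}\|/\|x^k\|^{4/3}\to1$. Thus \eqref{printed} fails for every $\varepsilon\in(0,1)$.
\end{example}

The arbitrary $\varepsilon$ in \cite{QP} comes from an index shift in Case 1 of the proof of Theorem 3.2. The bound $d_j\le M\epsilon_1^{\beta^{j-k+1}-\beta}d_{k-1}^{\beta}$, with $\epsilon_1$ small, is used there with $k+1$ in place of $k$ in the last factor but not in the exponent of $\epsilon_1$. When both are shifted, the term $j=k+1$ carries the factor $\epsilon_1^0=1$, which is not small.

The same drift shows that the constant $M$ is optimal. Since $M=0$ when $b=0$, only $b>0$ needs to be considered.

\begin{proposition}\label{sharp}
Let $a,b,c,p>0$ and $\theta\in(0,\frac{p}{p+1})$, and let $\beta,\kappa,M$ be given by \eqref{constants}. The convex $C^1$ function $\Phi(u,v):=|u/c|^{1/(1-\theta)}$ is a KL function of exponent $\theta$, with $\varphi(t)=ct^{1-\theta}$ at the origin. It admits a sequence $x^k\to0$ that satisfies H1-H3 with the constants $a,b,p$ and for which $\|x^{k+1}\|/\|x^k\|^{\beta}\to M$.
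\end{proposition}
\begin{proof}
We have $c(1-\theta)\|\nabla\Phi\|=\Phi^{\theta}$, which gives \eqref{KL} with $\varphi(t)=ct^{1-\theta}$ at every point $(0,v)$. Near any other point $\|\nabla\Phi\|$ is bounded away from zero, so \eqref{KL} holds there with $\eta=1$ and a multiple of this $\varphi$.

Starting from $r_0=1$, define positive numbers $d_k$ and $r_{k+1}$ recursively by
\[
ad_k^{p+1}+\kappa d_k^{p/\theta}=r_k,\qquad r_{k+1}:=\kappa d_k^{p/\theta}.
\]
Then $r_k-r_{k+1}=ad_k^{p+1}$, so $d_k\to0$ and $r_k\downarrow0$. As $p/\theta>p+1$, we have $r_k/(ad_k^{p+1})\to1$. Hence $d_{k+1}/d_k^{\beta}\to M$, and in particular $\sum_kd_k<\infty$. Moreover, $u_k:=cr_k^{1-\theta}=o(d_k)$, because $(p+1)(1-\theta)>1$. After discarding finitely many terms we thus have $0<u_k-u_{k+1}\le d_k$, and we may set
\[
v_k:=\sum_{j\ge k}\sqrt{d_j^2-(u_j-u_{j+1})^2},\qquad x^k:=(u_k,v_k).
\]
By construction $x^k\to0$, $\Phi(x^k)=r_k$, $\|x^{k+1}-x^k\|=d_k$ and $\|\nabla\Phi(x^{k+1})\|=bd_k^p$. So H1 and H2 hold with equality, and H3 holds with $\overline{x}=0$. By \eqref{equiv}, the ratio $\|x^{k+1}\|/\|x^k\|^{\beta}$ has the same limit $M$ as $d_{k+1}/d_k^{\beta}$.
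\end{proof}

\section{Conclusions}

For sequences satisfying H1-H3, the step bound \eqref{step} makes $\min\{e_k,\delta\}-\psi(r_k)$ monotone, which proves convergence and finite length. Under a KL exponent, the same bound gives the tail estimate \eqref{master}, and with it the superlinear, linear and polynomial rates of Qian and Pan. Their Q-order $\frac{p}{\theta(p+1)}$ is correct and optimal. The asymptotic constant at that order need not vanish, and its worst possible value is the number $M$ in \eqref{constants}.

\end{document}
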